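\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Ld}{\mathcal{L}_{\mathrm{diag}}}
\newcommand{\Emap}{\mathcal{E}_{\mathrm{map}}}
\newcommand{\etac}{\eta_{\mathrm{comp}}}
\newcommand{\one}{\mathbf{1}}

\title{Elementary Error Analysis for Count Flow Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Count data can be generated in a few steps by learning the finite-time
kernels of a birth--death process. For one such model, Count Flow Map,
\citet{wei2026map} bounds the total variation error of the output by a
truncation term, an excess-loss term, and a finite-time term. That proof
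relies on a Markov process with the marginal rates and on the relative
entropy between two path measures. We prove the same bound, with the same
constants, using neither. We differentiate one bounded function along the
binomial bridge while its endpoints are held fixed, so every sum that we
differentiate is finite. The required estimate is then the fact that
$b-a\log b$ is smallest at $b=a$. The finite-time term follows from a single
inequality of the form $\kappa\le\eta+\kappa/2$. The proof is self-contained
and allows rates that vanish or are unbounded.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Gene expression profiles and spike counts take values in $\mathbb{N}_0^d$,
so generative models for them naturally have an infinite state space and
unbounded jump rates. Count-FM \citep{wei2026fm} fits birth and death rates
to a binomial bridge between source and target samples. Count Flow Map
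\citep{wei2026map} adds kernels that cross a whole time interval in one
step. Its main theorem is the terminal error bound
\citep[Section~2.3 and Appendix~A.7]{wei2026map}, restated below as
Theorem~\ref{thm:terminal}.

The substance of this bound is that a small excess training loss forces a
small error in the law of the learned process. The original argument, which
follows count-FM, obtains this from general theory. Generator matching
\citep{holderrieth2025} supplies a Markov process with the same marginals as
the bridge. A change-of-measure formula \citep{arampatzis2015} evaluates the
relative entropy between the path laws of this process and the learned one,
under absolute-continuity and integrability conditions. Data processing and
Pinsker's inequality then return to total variation at the final time. Other
analyses of discrete flows also work on path space \citep{wan2025,pham2026}.
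On finite state spaces, two alternatives are available. \citet{liang2025}
differentiate a relative entropy between two chains. On $\mathbb{N}_0^d$,
this would mean differentiating an infinite series in which both the rates
and the log-likelihood ratios can be unbounded. \citet{kan2026} propagate a
test function by the linear backward equation. Their bounds in terms of the
entropic loss have a rate-dependent prefactor and a cubic correction, and
they require a pointwise relative error of at most one half, so they do not
give the bound considered here.

Our proof instead follows the \emph{logarithm} of a solution of the backward
equation along the bridge itself. The logarithmic transformation is
classical in stochastic control \citep{fleming1978}. The closest argument we
know is the proof by \citet[Theorem~4.2]{klartag2019} of a Poisson version
of the formula of \citet{borell2000}, which treats counting processes with
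bounded intensity by martingale methods. We take the choice of test function
from there. The point of the present note is that, for the binomial bridge,
this choice reduces the error analysis to the product rule for a finite sum.
The simplifications are the following.
\begin{itemize}
\item No process with the marginal rates is constructed. Its existence, its
nonexplosion, and the identification of its marginals are not needed.
\item No path measure or likelihood ratio appears. The change-of-measure
formula, its hypotheses, and data processing are replaced by one scalar
inequality, with no stopping times or truncation of the state space.
\item The finite-time term is bounded by splitting an interval once, in
place of repeated bisection and a limit. This absorption device is standard,
and the estimate is of the type found in the sewing lemma \citep{feyel2008}.
\end{itemize}

\section{Method}
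\label{sec:method}

This section fixes the setting of \citet{wei2026map}, states the bound, and
explains the inequality behind it. Appendix~\ref{app:proof} contains the
complete proof.

\subsection{Learned dynamics and transition kernels}
\label{subsec:dynamics}

Let $\X=\mathbb{N}_0^d$, fix $\varepsilon\in(0,1)$, and put
$\tau=1-\varepsilon$. At a state $x$, sums over $v$ run over the moves
$v\in\{\pm e_1,\ldots,\pm e_d\}$ with $x+v\in\X$, and
$\nabla_vf(x)=f(x+v)-f(x)$. Write $b_v(x,t)\ge0$ for the learned rate of the
move $v$. Thus $b_{e_i}$ and $b_{-e_i}$ are the birth and death rates
$\lambda_{\theta,i}$ and $\mu_{\theta,i}$ of \citet{wei2026map}. As in that
paper, these rates define a nonexplosive jump process, whose transition
kernels we denote by $P_{s,t}$. The only regularity we use is that
$t\mapsto b_v(x,t)$ is integrable on $[0,\tau]$ for each $x$ and $v$, which
holds for locally bounded rates.

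The sampler uses Markov kernels $K_{s,t}$ that approximate $P_{s,t}$. Their
parametric form plays no role here. Kernels act on functions by
$Kf(x)=\sum_yK(y\mid x)f(y)$ and are composed from left to right. We use the
distances
\[
\TV(p,q)=\sup_{A\subseteq\X}|p(A)-q(A)|,
\qquad
\|K-K'\|=\sup_x\TV\bigl(K(\cdot\mid x),K'(\cdot\mid x)\bigr).
\]
The kernels have \emph{uniform local accuracy} if there are $C<\infty$ and
$h_0>0$ such that
\begin{equation}
\|K_{s,t}-P_{s,t}\|\le C(t-s)^2
\qquad\text{whenever } 0\le s<t\le\tau \text{ and } t-s\le h_0.
\label{eq:local}
\end{equation}
Their normalized midpoint residual is
\[
\etac=\sup_{0\le s<t\le\tau}
\frac{\|K_{s,t}-K_{s,u}K_{u,t}\|}{(t-s)^2},
\qquad u=\frac{s+t}{2}.
\]

\subsection{Bridge and training loss}
\label{subsec:loss}

\paragraph{Signed-binomial bridge.}
Let $(X_0,X_1)$ be any coupling of the source $p_0$ and the target $p_1$,
and put $m=\E\|X_1-X_0\|_1$. We assume $m<\infty$, since otherwise the
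terminal bound is vacuous. Given the endpoints, $X_t$ has independent
coordinates
\[
X_{t,i}=X_{0,i}+\operatorname{sgn}(X_{1,i}-X_{0,i})\,B_{t,i},
\qquad
B_{t,i}\sim\operatorname{Binomial}\bigl(|X_{1,i}-X_{0,i}|,\,t\bigr).
\]
Let $p_t$ be the law of $X_t$. For $t\le\tau$, the conditional and marginal
rates are
\[
\bar a_v=\frac{\bigl(v\cdot(X_1-X_t)\bigr)_+}{1-t},
\qquad
a_v(x,t)=\E[\bar a_v\mid X_t=x],
\]
with $a_v(x,t)=0$ if $p_t(x)=0$. Inside expectations, functions of $(x,t)$
are evaluated at $(X_t,t)$.

\paragraph{Excess loss.}
Let $\ell(a,b)=b-a\log b$, with $\ell(0,0)=0$ and $\ell(a,0)=\infty$ for
$a>0$. The function $\ell(a,\cdot)$ is smallest at $a$, so
$G(a,b)=\ell(a,b)-\ell(a,a)$ is nonnegative. The diagonal loss is
\[
\Ld(\theta)=\frac1\tau\int_0^\tau\E\sum_v\ell(\bar a_v,b_v)\,dt,
\]
and $\Ld^\star$ is the same expression with $a_v$ in place of $b_v$. Since
$\ell$ is affine in its first argument, conditioning on $X_t$ replaces
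$\bar a_v$ by $a_v$ in both losses. Therefore
\begin{equation}
R:=\int_0^\tau\E\sum_vG(a_v,b_v)\,dt
=\tau\bigl[\Ld(\theta)-\Ld^\star\bigr].
\label{eq:excess}
\end{equation}
The integral always exists in $[0,\infty]$. If the difference of the losses
is undefined, we take \eqref{eq:excess} as its definition.

\subsection{Terminal error bound}
\label{subsec:bound}

For a partition $\Pi=\{0=t_0<\cdots<t_L=\tau\}$, the sampler has output law
$p_0K^\Pi$, where $K^\Pi=K_{t_0,t_1}\cdots K_{t_{L-1},t_L}$. Let
$q=p_0P_{0,\tau}$ be the final law of the learned jump process, and let
$\Emap(\Pi)=\TV(q,p_0K^\Pi)$.

\begin{theorem}[Terminal error; \citealp{wei2026map}]
\label{thm:terminal}
For every partition $\Pi$,
\begin{equation}
\TV(p_1,p_0K^\Pi)
\le
\varepsilon\,\E\|X_1-X_0\|_1
+\sqrt{\frac\tau2\bigl[\Ld(\theta)-\Ld^\star\bigr]}
+\Emap(\Pi).
\label{eq:terminal}
\end{equation}
If \eqref{eq:local} holds and $\etac<\infty$, then
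\begin{equation}
\Emap(\Pi)\le2\etac\sum_{k=0}^{L-1}(t_{k+1}-t_k)^2.
\label{eq:map}
\end{equation}
In particular, $\Emap(\Pi)\le2\etac\tau^2/L$ for $L$ equal steps.
\end{theorem}

The middle term of \eqref{eq:terminal} comes from applying the next
inequality to a multiple of an indicator function.

\begin{proposition}[Test-function inequality]
\label{prop:test}
For every bounded $f:\X\to\mathbb{R}$,
\begin{equation}
\E f(X_\tau)\le R+\log\sum_yq(y)e^{f(y)}.
\label{eq:test}
\end{equation}
\end{proposition}

The idea is to follow $g_t=\log P_{t,\tau}e^f$ along the bridge. Each move
$v$ contributes to the growth of $\E g_t(X_t)$ the amount
\[
\ell(a_v,b_v)-\ell\bigl(a_v,b_ve^{\nabla_vg_t}\bigr).
\]
This is the loss saved by changing the learned rate from $b_v$ to
$b_ve^{\nabla_vg_t}$, and no change of rate can save more than the excess
loss $G(a_v,b_v)$. Appendix~\ref{app:generator} applies this comparison
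\emph{before} averaging over the endpoints. The learned rates then appear
only inside the nonnegative quantity $G$, which is why their unboundedness
requires no extra work.

\section{Conclusion}
\label{sec:conclusion}

The terminal error bound for Count Flow Map follows from the derivative of
the binomial weights, the backward equation of the learned process, and
calculus in one variable. Two further statements of \citet{wei2026map} are
recovered along the way. By the Donsker--Varadhan formula, optimizing
\eqref{eq:test} over bounded $f$ gives
$D_{\mathrm{KL}}(p_\tau\Vert q)\le R$, although our proof has no need of
this. Setting $\etac=0$ in Appendix~\ref{app:map} shows that exact midpoint
consistency and \eqref{eq:local} force $K_{s,t}=P_{s,t}$ for all $s<t$.

The hypotheses of \eqref{eq:map} are unchanged from the original theorem,
and so is their limitation. They are uniform over all states, whereas
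training controls an average inconsistency, and we do not verify them for
any trained network.

\appendix

\section{Proof of the Terminal Error Bound}
\label{app:proof}

We estimate the three distances along the chain
$p_1,\ p_\tau,\ q,\ p_0K^\Pi$.

\subsection{Truncation error}
\label{app:endpoint}

This step uses the same coupling as \citet{wei2026fm}. The binomial mean
gives $\E\|X_1-X_t\|_1=(1-t)m$. Distinct count vectors are at distance at
least one, so
\begin{equation}
\TV(p_1,p_\tau)\le\mathbb{P}(X_1\ne X_\tau)
\le\E\|X_1-X_\tau\|_1=\varepsilon m.
\label{eq:endpoint}
\end{equation}
Since $\sum_v\bar a_v=\|X_1-X_t\|_1/(1-t)$, the same identity shows that
\begin{equation}
\E\sum_va_v=\E\sum_v\bar a_v=m
\qquad(0\le t\le\tau).
\label{eq:mass}
\end{equation}

\subsection{Rate estimation error}
\label{app:generator}

Fix a bounded $f$, and set $F_t=P_{t,\tau}e^f$ and $g_t=\log F_t$. Then
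$g_\tau=f$. Also $|g_t|\le\|f\|_\infty$, because $P_{t,\tau}$ is a
probability kernel. We first record two derivatives.

\paragraph{Derivative of the test function.}
Fix $x$ and let $\Lambda(t)=\int_0^t\sum_vb_v(x,s)\,ds$. Conditioning the
learned process on its first jump after time $t$ gives
\[
e^{-\Lambda(t)}F_t(x)
=e^{-\Lambda(\tau)}e^{f(x)}
+\int_t^\tau e^{-\Lambda(s)}\sum_vb_v(x,s)F_s(x+v)\,ds.
\]
Hence $F_t(x)$ is absolutely continuous in $t$ and satisfies the backward
equation $\partial_tF_t=-\sum_vb_v\nabla_vF_t$ almost everywhere. As $F_t$
is bounded away from zero, $g_t(x)$ is absolutely continuous too, and
\begin{equation}
\partial_tg_t=-\sum_vb_v\bigl(e^{\nabla_vg_t}-1\bigr)
\qquad\text{for almost every }t.
\label{eq:backward}
\end{equation}

\paragraph{Derivative of the bridge.}
The weights $w_k=\binom nkt^k(1-t)^{n-k}$ satisfy $w_k'=j_{k-1}-j_k$, where
$j_k=(n-k)w_k/(1-t)$ and $j_{-1}=0$. Thus, for any sequence $\phi$,
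\[
\frac{d}{dt}\sum_{k=0}^nw_k\phi(k)
=\sum_{k=0}^{n-1}w_k\,\frac{n-k}{1-t}\,\bigl[\phi(k+1)-\phi(k)\bigr].
\]
Let $\E_{01}$ denote expectation given $(X_0,X_1)$. In each coordinate of
the bridge, $(n-k)/(1-t)$ is the value of $\bar a_v$ for the move toward
$X_1$, and the opposite move has $\bar a_v=0$. The product rule over the
independent coordinates therefore gives
\begin{equation}
\frac{d}{dt}\E_{01}\varphi(X_t)=\E_{01}\sum_v\bar a_v\nabla_v\varphi(X_t)
\qquad\text{for every }\varphi:\X\to\mathbb{R}.
\label{eq:bridge}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
For all $a,b\ge0$ and $z\in\mathbb{R}$,
\begin{equation}
az-b(e^z-1)\le G(a,b).
\label{eq:scalar}
\end{equation}
Indeed, if $b>0$, the left side is $\ell(a,b)-\ell(a,be^z)$, and
$\ell(a,be^z)\ge\ell(a,a)$. If $b=0$, either $a=0$ and both sides vanish, or
the right side is infinite.

Given the endpoints, $X_t$ lies in a fixed finite box and its probabilities
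are polynomials in $t$. So $\E_{01}g_t(X_t)$ is a finite sum of absolutely
continuous functions. By \eqref{eq:backward}, \eqref{eq:bridge}, and then
\eqref{eq:scalar} with $z=\nabla_vg_t$, for almost every $t$,
\begin{align*}
\frac{d}{dt}\E_{01}g_t(X_t)
&=\E_{01}\sum_v\Bigl[\bar a_v\nabla_vg_t
   -b_v\bigl(e^{\nabla_vg_t}-1\bigr)\Bigr]\\
&\le\E_{01}\sum_vG(a_v,b_v)+\E_{01}\sum_v(\bar a_v-a_v)\nabla_vg_t.
\end{align*}
Integrate over $[0,\tau]$ and average over the endpoints. The first term is
nonnegative and contributes $R$. The second is absolutely integrable, by
\eqref{eq:mass} and $|\nabla_vg_t|\le2\|f\|_\infty$, and it contributes zero
because $\E[\bar a_v-a_v\mid X_t]=0$. By concavity of the logarithm,
\[
\E f(X_\tau)-R\le\E\log F_0(X_0)\le\log\E F_0(X_0)
=\log\sum_yq(y)e^{f(y)}.
\qedhere
\]
\end{proof}

\paragraph{Indicator test functions.}
What remains is the calculation of \citet{hoeffding1963}, familiar from the
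dual proof of Pinsker's inequality. Fix $A\subseteq\X$, and put
\[
\delta=p_\tau(A)-q(A),
\qquad
\psi(c)=\log\bigl(1-q(A)+q(A)e^c\bigr).
\]
We have $\psi(0)=0$, $\psi'(0)=q(A)$, and $\psi''=\psi'(1-\psi')\le1/4$, so
$\psi(c)\le c\,q(A)+c^2/8$ for all real $c$. Proposition~\ref{prop:test}
with $f=c\one_A$ now gives $c\delta-c^2/8\le R$. The choice $c=4\delta$
yields $2\delta^2\le R$. Since $A$ was arbitrary,
\begin{equation}
\TV(p_\tau,q)\le\sqrt{R/2}.
\label{eq:generator}
\end{equation}

\subsection{Finite-time kernel error}
\label{app:map}

Markov kernels satisfy
\begin{equation}
\|KM-K'M'\|\le\|K-K'\|+\|M-M'\|,
\label{eq:product}
\end{equation}
because $(KM-K'M')\one_A=(K-K')M\one_A+K'(M-M')\one_A$ and
$0\le M\one_A\le1$. Let
\[
\kappa=\sup_{0\le s<t\le\tau}\frac{\|K_{s,t}-P_{s,t}\|}{(t-s)^2}.
\]
The numerator is at most one, so \eqref{eq:local} gives
$\kappa\le\max(C,h_0^{-2})<\infty$. Split $[s,t]$ at its midpoint $u$. The
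Markov property $P_{s,t}=P_{s,u}P_{u,t}$ and \eqref{eq:product} give
\begin{align*}
\|K_{s,t}-P_{s,t}\|
&\le\|K_{s,t}-K_{s,u}K_{u,t}\|+\|K_{s,u}-P_{s,u}\|+\|K_{u,t}-P_{u,t}\|\\
&\le\Bigl(\etac+\frac\kappa4+\frac\kappa4\Bigr)(t-s)^2.
\end{align*}
Thus $\kappa\le\etac+\kappa/2$, that is, $\kappa\le2\etac$. Applying
\eqref{eq:product} along the partition,
\[
\Emap(\Pi)\le\|K^\Pi-P_{0,\tau}\|
\le2\etac\sum_{k=0}^{L-1}(t_{k+1}-t_k)^2,
\]
which is \eqref{eq:map}.

\subsection{Combined bound}
\label{app:combined}

The triangle inequality, \eqref{eq:endpoint}, and \eqref{eq:generator} give
\[
\TV(p_1,p_0K^\Pi)\le\varepsilon m+\sqrt{R/2}+\Emap(\Pi),
\]
and this is \eqref{eq:terminal} by \eqref{eq:excess}. For $L$ equal steps,
the sum in \eqref{eq:map} equals $\tau^2/L$. This completes the proof of
Theorem~\ref{thm:terminal}. \qed

\end{document}
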